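# A Short Proof of the Limit Theorems for Curie-Weiss Estimators Based on a Subset of Spins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballesteros, Naumkin, and Toth introduced two estimators for the coupling parameters of a Curie-Weiss model which use the votes of only part of the population. Their main theorems concern the consistency, asymptotic normality, and large population equivalence of these estimators. We give a short, self-contained proof of all three theorems, correcting some formulas in their statements. What is needed about the model fits into three elementary lemmas, which use no integral representation, no Laplace method, and no expansion into higher spin correlations. At low temperature, a single power series both defines the estimators and proves the required concentration. The proof also gives explicit constants and a stronger low temperature equivalence bound.

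**MSC 2020:** 62F10, 82B20, 60F05

## 1 Introduction

The Curie-Weiss model describes a ferromagnet in which all pairs of spins interact equally strongly. It has a phase transition: the average spin is close to zero under weak coupling, and close to one of two non-zero values under strong coupling [9]. If spins are read as binary decisions, the coupling measures how strongly people tend to conform, and models of this kind are used in the social sciences [6]. A population made up of several independent groups has one coupling parameter per group, which one would like to infer from voting records.

For records of the whole population, the maximum likelihood estimator was analysed in [2], and a cheaper approximation to it in [3]. Interacting groups were later treated in [1]. Ballesteros, Naumkin, and Toth [4] considered records containing only $K$ of the $N$ votes in a group. They defined a pair correlation estimator and an estimator modelled on the likelihood equation. Theorems 14 and 19 of [4] state consistency and asymptotic normality and identify the variances for large $N$. Theorem 21 of [4] compares the two estimators.

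The only earlier proof of these theorems known to us is the one in [4]. It rests on asymptotics with error bounds for spin correlations and for moments of partial sums [4, Propositions 34 and 23]. The former are imported from [3, Proposition 20], where they come from an asymptotic analysis of Hubbard-Stratonovich integrals. Partial sums have also been studied by the method of moments [14] and through local limit theorems [12]. A short treatment of the Hubbard-Stratonovich integral is given in [13, Lemma 3.1]. It concerns $\beta<1$ only, and one must still pass from correlations to partial sums.

In this article, we replace that analysis by three short lemmas.

1. Conditioning on all votes but one bounds the pair correlation for every $N$.
2. At high temperature, the moments of the observed sum follow from the central limit theorem for fair coins.
3. At low temperature, both estimators are values of $g(q)=1+q/3+q^2/5+\cdots$. This function is also twice the derivative of the entropy of coin tossing with respect to the *squared* average vote. The inequality $g'\ge 1/3$ therefore gives concentration, uniformly in $\beta>1$ and without treating the two phases separately.

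One application of the delta method then proves both limit theorems in both regimes. The inequality $g'(q)\le 1/(2(1-q))$ shows that the low temperature estimators differ by at most $1/K$, without the upper cut-off imposed in [4].

The individual tools are classical, and our contribution is the shorter route to the theorems. The first lemma uses Callen's identity [7] to obtain a mean-field bound of a familiar type (cf. [17]); the same conditional expectation underlies [8]. The limit in the second lemma is known [10, 14, 12]. Deriving such limits by a change of measure is an established method [15, 16], and Hoeffding's inequality is used for the necessary uniform integrability in [5]. The third lemma combines the textbook counting and mean-field bounds (see [9]) with the power series of the entropy. The delta method and the linear relation (3) between the two statistics are already used in [4].

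A few formulas in the statements of [4] are incorrect as printed. We prove the corrected statements and list the changes in Remark 12. Consistency, asymptotic normality, the limiting variances, and the orders of the equivalence bounds are as claimed in [4].

Section 2 recalls the model, and Section 3 states the results. Section 4 contains the proofs. The Appendix records the properties of $g$ and the three standard facts we quote.

## 2 The Curie-Weiss Model

**Definition 1.** Let $N\ge2$ and $\beta\ge0$. Under $\mathbb P_0$, let the votes $X_1,\dots,X_N$ be independent and uniform on $\{-1,1\}$, and set $S:=X_1+\dots+X_N$. The *Curie-Weiss measure* $\mathbb P$ with coupling parameter $\beta$ is given by
$$
\mathbb E f=\frac{\mathbb E_0\big[f\,e^{\beta S^2/(2N)}\big]}{\mathbb E_0\, e^{\beta S^2/(2N)}}\tag{1}
$$
for all functions $f$ of the votes. The model with $M$ groups is the product of $M$ such measures, with parameters $(\beta_\lambda,N_\lambda)$, $1\le\lambda\le M$.

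**Notation 2.** We define all quantities for one group and suppress the index $\lambda$. Bold symbols denote the vectors formed from all groups. We write $\mathbb V$ for the variance and $\|\cdot\|_2$ for the $L^2$ norm under $\mathbb P$, and we put $\rho:=\mathbb E X_1X_2$. For $\beta<1$, let $\theta(\beta):=\beta/(1-\beta)$. For $\beta>1$, let $m(\beta)$ be the positive solution of $\tanh(\beta m)=m$.

The votes are exchangeable because the weight in (1) depends only on $S$. Every configuration has positive probability, so $\rho<1$.

The estimators are built from the two functions
$$
\varphi(t):=\begin{cases}\dfrac{t}{1+t},&t>-1,\\[1mm]-\infty,&t\le-1,\end{cases}
\qquad\quad
g(q):=\frac{\operatorname{artanh}\sqrt q}{\sqrt q}=\sum_{j\ge0}\frac{q^j}{2j+1},\quad 0<q\le1,
$$
where $g(1)=\infty$. The function $\varphi$ inverts $\theta$. By Lemma 17, $g$ inverts $\beta\mapsto m(\beta)^2$ and satisfies
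$$
\frac13\le g'(q)\le\frac1{2(1-q)},\qquad 0<q<1.\tag{2}
$$

## 3 Estimation of $\boldsymbol\beta$ from a Subset of Votes

We observe the first $K$ votes, $2\le K\le N$, in each of $n$ independent realisations of the model. In statements about $N\to\infty$, we assume $K=K_N\to\infty$. Wherever $\alpha$ appears, it denotes $\lim_{N\to\infty}K_N/N$, which is then assumed to exist.

**Definition 3.** Let $\Sigma:=X_1+\dots+X_K$, and let a superscript $(s)$ refer to the $s$-th observation. Set
$$
P:=\frac1n\sum_{s=1}^n\frac1{K(K-1)}\sum_{\substack{1\le i,j\le K\\ i\ne j}}X_i^{(s)}X_j^{(s)},
\qquad
T:=\frac1n\sum_{s=1}^n\big(\Sigma^{(s)}\big)^2 .
$$

Expanding the square gives
$$
T=K+K(K-1)P,\qquad \mathbb E\Sigma^2=K+K(K-1)\rho.\tag{3}
$$

The estimators choose a regime by comparing $P$ or $T$ with the thresholds of [4, Definitions 6 and 8].

**Definition 4.** Fix $0\le b_1<1<b_2$ and positive constants $C_{\rm high},C_{\rm low},D_{\rm high},D_{\rm low}$. With $r_N:=(\ln N)^{3/2}/\sqrt N$, let
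$$
\begin{aligned}
\tau_h&:=\frac{\theta(b_1)}N+C_{\rm high}\Big(\frac{\ln N}N\Big)^2, &\qquad \tau_l&:=m(b_2)^2-C_{\rm low}\,r_N,\\
\tau_h'&:=K\big(1+\alpha\theta(b_1)\big)+D_{\rm high}\sqrt K, & \tau_l'&:=K^2\big(m(b_2)^2-D_{\rm low}\,r_N\big).
\end{aligned}
$$

As in [4], the true parameter of each group lies in $I_h:=[0,b_1]$ or in $I_l:=[b_2,\infty)$. Also as in [4], we assume $\tau_h<\tau_l$ when using $P$, and $\tau_h'<\tau_l'$ when using $T$. Both inequalities hold for large $N$.

**Definition 5.** If $\beta\in I_h$, we call $C_{\rm high}$ *admissible* when $\rho<\tau_h$, and $D_{\rm high}$ admissible when $\mathbb E\Sigma^2<\tau_h'$. If $\beta\in I_l$, we call $C_{\rm low}$ admissible when $\rho>\tau_l$, and $D_{\rm low}$ admissible when $\mathbb E\Sigma^2>\tau'_l$. No condition is placed on the constants of the other regime.

In [4], the four constants are taken from two-sided error bounds precisely so that they are admissible [4, Remarks 7 and 9]. Our theorems hold for all admissible constants and so cover that choice. We do not rely on those error bounds, since the next proposition supplies admissible constants explicitly.

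**Proposition 6.** *Let $2\le K\le N$ and $\beta\in I_h\cup I_l$. Every $C_{\rm high}>0$ and all $C_{\rm low},D_{\rm low}\ge8$ are admissible. For $\beta\in I_h$, a constant $D_{\rm high}>0$ is admissible if it exceeds*
$$
d_N:=\sqrt K\,\Big(\frac{K-1}N\,\theta(\beta)-\alpha\,\theta(b_1)\Big).
$$

In particular, any $D_{\rm high}>0$ will do if $K\le\alpha N+1$. One constant serves for all $N$ whenever $\sup_Nd_N<\infty$, which is automatic if $\alpha>0$ and $\beta<b_1$. Remark 16 shows that the condition $\sup_N d_N<\infty$ cannot be dropped.

### 3.1 The Pair Correlation Estimator

**Definition 7** ([4, Definitions 10 and 13]). Set
$$
\hat\gamma:=\begin{cases}\varphi(NP),&P\le\tau_h,\\ g(P),&P\ge\tau_l,\end{cases}
\qquad\quad
\tilde\gamma:=\begin{cases}\varphi(N\rho),&\beta\in I_h,\\ g(\rho),&\beta\in I_l.\end{cases}
$$

Between the thresholds, this estimator and the next one are undefined. Our convergence statements include the assertion that they are defined and finite with probability tending to one.

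**Theorem 8** (cf. [4, Theorem 14]). *Let $C_{\rm high},C_{\rm low}$ be admissible in each group. For fixed group sizes and $n\to\infty$:*

1. *$\hat{\boldsymbol\gamma}\to\tilde{\boldsymbol\gamma}$ in probability.*
2. *$\sqrt n\,(\hat{\boldsymbol\gamma}-\tilde{\boldsymbol\gamma})$ converges in distribution to a centred normal law with diagonal covariance matrix. The diagonal entry $\Delta$ of a group is as follows.*

   *(a) If $\beta\in I_h$, then*
   $$
   \Delta=(1-\tilde\gamma)^4\Big(\frac N{K-1}\Big)^2\,\mathbb V\frac{\Sigma^2}K .
   $$
   *If also $\alpha>0$, then $\Delta\to 2(1-\beta)^2\big(1-(1-\alpha)\beta\big)^2/\alpha^2$ as $N\to\infty$.*

   *(b) If $\beta\in I_l$, then*
   $$
   \Delta=\frac1{\big(2m(\tilde\gamma)m'(\tilde\gamma)\big)^2}\Big(\frac K{K-1}\Big)^2\,\mathbb V\frac{\Sigma^2}{K^2}\xrightarrow[N\to\infty]{}0 .
   $$

*Moreover, $\tilde\gamma\to\beta$ as $N\to\infty$.*

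### 3.2 The Estimator Based on the Likelihood Equation

**Definition 9** ([4, Definitions 16 and 18]). For $\alpha>0$, set
$$
\hat\zeta:=\begin{cases}\varphi\Big(\dfrac{T-K}{\alpha K}\Big),&T\le\tau'_h,\\[2mm] g(T/K^2),&T\ge\tau'_l,\end{cases}
\qquad\quad
\tilde\zeta:=\begin{cases}\varphi\Big(\dfrac{\mathbb E\Sigma^2-K}{\alpha K}\Big),&\beta\in I_h,\\[2mm] g(\mathbb E\Sigma^2/K^2),&\beta\in I_l.\end{cases}
$$

**Theorem 10** (cf. [4, Theorem 19]). *In each group, let $\alpha>0$ and let $D_{\rm high},D_{\rm low}$ be admissible. For fixed group sizes and $n\to\infty$:*

1. *$\hat{\boldsymbol\zeta}\to\tilde{\boldsymbol\zeta}$ in probability.*
2. *$\sqrt n\,(\hat{\boldsymbol\zeta}-\tilde{\boldsymbol\zeta})$ converges in distribution to a centred normal law with diagonal covariance matrix. The diagonal entry $\Psi$ of a group is as follows.*

   *(a) If $\beta\in I_h$, then*
   $$
   \Psi=\frac{(1-\tilde\zeta)^4}{\alpha^2}\,\mathbb V\frac{\Sigma^2}K\xrightarrow[N\to\infty]{}\frac{2(1-\beta)^2\big(1-(1-\alpha)\beta\big)^2}{\alpha^2}.
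   $$

   *(b) If $\beta\in I_l$, then*
   $$
   \Psi=\frac1{\big(2m(\tilde\zeta)m'(\tilde\zeta)\big)^2}\,\mathbb V\frac{\Sigma^2}{K^2}\xrightarrow[N\to\infty]{}0 .
   $$

*Moreover, $\tilde\zeta\to\beta$ as $N\to\infty$.*

### 3.3 Equivalence of the Estimators for Large Populations

**Theorem 11** (cf. [4, Theorem 21]). *Let $\alpha>0$, $b>0$, and $\delta:=\frac1\alpha\big(\alpha-\frac KN+\frac1N\big)$. The following hold for every $n$ and every sample.*

1. *If $P\le-1/N$ and $T\le K(1-\alpha)$, then $\hat\gamma=\hat\zeta=-\infty$.*
2. *Let $H$ be the set of samples with*
   $$
   -\frac b{1+b}\,\frac1N<P\le\tau_h\qquad\text{and}\qquad K\,\frac{1+(1-\alpha)b}{1+b}<T\le\tau_h' .
   $$
   *On $H$, we have $|\hat\gamma-\hat\zeta|\le(1+b)^2\,|NP|\,|\delta|$, and also the uniform bound*
   $$
   |\hat\gamma-\hat\zeta|\le\max\{b(1+b),\,N\tau_h\}\,|\delta| .
   $$
3. *If $P\ge\tau_l$ and $T\ge\tau'_l$, then either $P=1$ and $\hat\gamma=\hat\zeta=\infty$, or*
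   $$
   0\le\hat\zeta-\hat\gamma\le\frac12\ln\frac K{K-1}\le\frac1K .
   $$

Note that $\delta\to0$ and $N\tau_h\to\theta(b_1)$ as $N\to\infty$. Statement 3 contains the bound $C/K$ of [4], with $C=1$. There it is stated only for samples with $P$ and $T/K^2$ in $[m(b_2)^2,m(b)^2]$.

**Remark 12.** We have made the following corrections to [4].

1. *Variances at fixed $N$.* Theorem 14(2b) of [4] omits the factor $(2mm')^{-2}$, although such a factor appears in its proof. Theorem 19(2a) has $(N/(K-1))^2$ in place of $\alpha^{-2}$, and Theorem 19(2b) evaluates $mm'$ at $\beta$ in place of $\tilde\zeta$. These changes are forced by the uniqueness of limits in distribution. They do not affect the limits as $N\to\infty$.
2. *Signs.* The two cut-offs $K(1-\alpha)$ and $K(1+(1-\alpha)b)/(1+b)$ for the non-negative statistic $T$ carry a minus sign in [4, Definitions 16 and 20]. We use the plus sign, in agreement with [4, Lemma 30].
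3. *The constant in statement 2 of Theorem 11.* The bound printed in [4] is $(1+b)^2\theta(b_1)|\delta|$. Our first inequality gives this for all samples in $H$ with $|NP|\le\theta(b_1)$. Our second gives it on all of $H$ if $b/(1+b)\le\theta(b_1)$ and $N$ is large enough that $N\tau_h\le(1+b)^2\theta(b_1)$. If $b/(1+b)>\theta(b_1)$, the printed bound is false, as shown in Remark 16.

## 4 Proofs of Theorems 8, 10, and 11

### 4.1 The Pair Correlation and the Partial Sums

**Lemma 13.** *For all $\beta\ge0$, we have $\rho\ge0$. If $\beta<1$, then $N\rho\le\theta(\beta)$.*

*Proof.* Let $R:=S-X_1$. Given the other votes, the weight of $X_1$ in (1) is proportional to $e^{\beta X_1R/N}$, so its conditional mean is $\tanh(\beta R/N)$. Hence
$$
(N-1)\rho=\mathbb E X_1R=\mathbb E\big[R\tanh(\beta R/N)\big].\tag{4}
$$
The right-hand side lies between $0$ and $\frac\beta N\mathbb ER^2=\frac\beta N(N-1)\big(1+(N-2)\rho\big)$. Thus $0\le N\rho\le\beta(1+N\rho)$, which gives both claims. ∎

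**Lemma 14.** *Let $\beta<1$, $K\to\infty$, and $K/N\to\alpha\in[0,1]$. Put $\sigma^2:=1+\alpha\theta(\beta)$. Then*
$$
\mathbb E\frac{\Sigma^2}K\to\sigma^2,\qquad \mathbb V\frac{\Sigma^2}K\to2\sigma^4,\qquad N\rho\to\theta(\beta).
$$

*Proof.* Let $U:=\Sigma/\sqrt K$ and $V:=S/\sqrt N$. By (1), for each integer $j\ge0$,
$$
\mathbb EU^j=\frac{\mathbb E_0\big[U^je^{\beta V^2/2}\big]}{\mathbb E_0\,e^{\beta V^2/2}}.\tag{5}
$$
Under $\mathbb P_0$, the two summands in $V=\sqrt{K/N}\,U+(S-\Sigma)/\sqrt N$ are independent. Apply the central limit theorem to each; if $\alpha=1$, the second simply tends to $0$ in $L^2$. It follows that $(U,V)$ converges in distribution to a centred normal pair with unit variances and covariance $\sqrt\alpha$. We write this pair as
$$
\big(\sqrt\alpha\,G+\sqrt{1-\alpha}\,G',\;G\big),
$$
with $G,G'$ independent and standard normal.

Choose $p>1$ with $p^2\beta<1$. By Theorem 18, $\mathbb E_0e^{p^2\beta V^2/2}$ and each absolute moment of $U$ under $\mathbb P_0$ are bounded in $N$. By Hölder's inequality, $U^je^{\beta V^2/2}$ is bounded in $L^p(\mathbb P_0)$. Theorem 19 therefore lets us pass to the limit in the numerator and the denominator of (5).

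The normalised weight $e^{\beta G^2/2}$ turns the law of $G$ into $\mathcal N(0,1/(1-\beta))$ and leaves $G'$ independent and standard normal. So $\mathbb EU^j$ tends to the $j$-th moment of the centred normal law with variance $\alpha/(1-\beta)+1-\alpha=\sigma^2$. The cases $j=2,4$ give the first two limits. For $K=N$, the first limit reads $1+(N-1)\rho\to1+\theta(\beta)$ by (3), which gives the third. ∎

**Lemma 15.** *Let $\beta>1$, $m:=m(\beta)$, and $\varepsilon_N:=\sqrt{12\ln(N+1)/N}$. For all $2\le K\le N$,*
$$
|\rho-m^2|\le\varepsilon_N+\frac1N,\qquad \Big\|\frac{\Sigma^2}{K^2}-m^2\Big\|_2\le\varepsilon_N+\frac2{\sqrt K}.
$$

*Proof.* Let $Y:=S/N$. For $|y|\le1$, with $0\ln0:=0$, put
$$
\Lambda(y):=\tfrac{1+y}2\ln(1+y)+\tfrac{1-y}2\ln(1-y),\qquad F(y):=\Lambda(y)-\tfrac\beta2y^2 .
$$
Then $\Lambda'=\operatorname{artanh}$. Since $\operatorname{artanh}m=\beta m$, we also have $\Lambda(m)=\beta m^2-\ln\cosh(\beta m)$.

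Let $y$ be one of the $N+1$ values of $Y$. Independent votes with mean $y$ give each configuration in $\{Y=y\}$ the probability $2^{-N}e^{N\Lambda(y)}$. These probabilities sum to at most one, so $\mathbb P_0(Y=y)\le e^{-N\Lambda(y)}$. Next, $Y^2\ge2mY-m^2$ gives
$$
\mathbb E_0\,e^{N\beta Y^2/2}\ge e^{-N\beta m^2/2}\cosh^N(\beta m)=e^{-NF(m)} .
$$
By (1), $\pi(y):=\mathbb P(Y=y)\le e^{-N(F(y)-F(m))}$.

Now $F$ is even and $\frac{d}{dq}F(\sqrt q)=\frac12\big(g(q)-\beta\big)$. Using $\beta=g(m^2)$ and $g'\ge1/3$, we get
$$
F(y)-F(m)=\frac12\int_{m^2}^{y^2}\big(g(q)-g(m^2)\big)\,dq\ \ge\ \frac{(y^2-m^2)^2}{12}.
$$
Therefore, by Jensen's inequality,
$$
\frac N{12}\,\mathbb E(Y^2-m^2)^2\le\mathbb E\ln\frac1{\pi(Y)}\le\ln\mathbb E\frac1{\pi(Y)}=\ln(N+1),
$$
that is, $\|Y^2-m^2\|_2\le\varepsilon_N$. The first claim follows from $\mathbb EY^2=\rho+(1-\rho)/N$ and $0\le\rho<1$.

For the second, write $\Sigma/K-Y=\sum_iw_iX_i$, where $\sum_iw_i=0$ and $\sum_iw_i^2=1/K-1/N$. By exchangeability, its second moment is $(1-\rho)\sum_iw_i^2\le1/K$. Since $|\Sigma^2/K^2-Y^2|\le2|\Sigma/K-Y|$, the triangle inequality completes the proof. ∎

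*Proof of Proposition 6.* Let $\beta\in I_h$. Lemma 13 gives $\rho\le\theta(b_1)/N<\tau_h$. Together with (3), it also gives $\mathbb E\Sigma^2-\tau_h'\le\sqrt K\,(d_N-D_{\rm high})$.

Let $\beta\in I_l$. The ratio
$$
\frac{\varepsilon_N+1/N}{r_N}=\frac1{\ln N}\bigg(\sqrt{\frac{12\ln(N+1)}{\ln N}}+\frac1{\sqrt{N\ln N}}\bigg)
$$
decreases in $N$ and is less than $8$ at $N=2$. By (3) and Lemma 15,
$$
\mathbb E\Sigma^2/K^2\ge\rho>m(\beta)^2-8r_N\ge m(b_2)^2-8r_N.\qquad∎
$$

### 4.2 Proof of Theorems 8 and 10

Fix $N$ and $K$, and let $W$ be $P$ or $T$. Then $W$ is the average of $n$ bounded i.i.d. variables. By (3), their mean $\mu$ and variance $v$ are
$$
\mu=\rho,\quad v=\frac{\mathbb V\Sigma^2}{K^2(K-1)^2}\quad\text{for }W=P,
\qquad
\mu=\mathbb E\Sigma^2,\quad v=\mathbb V\Sigma^2\quad\text{for }W=T.
$$
By admissibility, $\mu$ lies strictly on the correct side of the relevant threshold. For $W$ in a neighbourhood of $\mu$, the estimator therefore equals $f(W)$, with $f$ as in the table. The derivatives come from $\varphi'=(1-\varphi)^2$ and Lemma 17.

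| Estimator | Regime | $f(w)$ | $f(\mu)$ | $f'(\mu)$ |
|---|---|---|---|---|
| $\hat\gamma$ | $I_h$ | $\varphi(Nw)$ | $\tilde\gamma$ | $N(1-\tilde\gamma)^2$ |
| $\hat\gamma$ | $I_l$ | $g(w)$ | $\tilde\gamma$ | $1/\big(2m(\tilde\gamma)m'(\tilde\gamma)\big)$ |
| $\hat\zeta$ | $I_h$ | $\varphi\big((w-K)/(\alpha K)\big)$ | $\tilde\zeta$ | $(1-\tilde\zeta)^2/(\alpha K)$ |
| $\hat\zeta$ | $I_l$ | $g(w/K^2)$ | $\tilde\zeta$ | $1/\big(2K^2m(\tilde\zeta)m'(\tilde\zeta)\big)$ |

Each $f$ is smooth near $\mu$. Indeed, at $w=\mu$ the argument of $\varphi$ is non-negative because $\rho\ge0$. The argument of $g$ lies in $(0,1)$ because the thresholds are positive and $\rho<1$.

Theorem 20 now gives convergence in probability to $f(\mu)$ and asymptotic normality with variance $f'(\mu)^2v$. This is the stated $\Delta$ or $\Psi$. The groups are independent, so the convergence holds jointly and the covariance matrix is diagonal.

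Now let $N\to\infty$. If $\beta\in I_h$, Lemma 14 shows that $\tilde\gamma$ and $\tilde\zeta$ tend to $\varphi(\theta(\beta))=\beta$. For $\alpha>0$, it also shows that $\Delta$ and $\Psi$ tend to $2(1-\beta)^4\sigma^4/\alpha^2$. This is the stated limit, as $(1-\beta)\sigma^2=1-(1-\alpha)\beta$.

If $\beta\in I_l$, Lemma 15 shows that $\rho$ and $\mathbb E\Sigma^2/K^2$ tend to $m(\beta)^2$. Hence $\tilde\gamma,\tilde\zeta\to\beta$, and the factors in front of the variance in $\Delta$ and $\Psi$ tend to $g'(m(\beta)^2)^2<\infty$. By the same lemma,
$$
\mathbb V\frac{\Sigma^2}{K^2}\le\Big(\varepsilon_N+\frac2{\sqrt K}\Big)^2\to0.\qquad∎
$$

### 4.3 Proof of Theorem 11

Put $t:=NP$ and $u:=(T-K)/(\alpha K)$. By (3), $u=(1-\delta)t$, and $1-\delta=(K-1)/(\alpha N)>0$.

The hypotheses of statement 1 say that $t,u\le-1$. They imply $P<\tau_h$ and $T<\tau_h'$, so both estimators equal $-\infty$.

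On $H$, we have $t,u>-b/(1+b)$ and
$$
\hat\gamma-\hat\zeta=\varphi(t)-\varphi(u)=\frac{\delta\,t}{(1+t)(1+u)}.\tag{6}
$$
The denominator exceeds $(1+b)^{-2}$, which gives the first bound in statement 2. If $t<0$, then $|t|<b/(1+b)$, so that bound is at most $b(1+b)|\delta|$. If $t\ge0$, the denominator is at least $1$ and $t\le N\tau_h$. This gives the second bound.

For statement 3, let $Q:=T/K^2$. By (3), $1-Q=(1-P)(K-1)/K$. If $P=1$, then $Q=1$ and both estimators are infinite. Otherwise $P<Q<1$, and (2) yields
$$
0\le g(Q)-g(P)\le\int_P^Q\frac{dq}{2(1-q)}=\frac12\ln\frac K{K-1}\le\frac1{2(K-1)}\le\frac1K.\qquad∎
$$

**Remark 16.** The following two observations are not used in the proofs. They show that the corresponding features of our statements are necessary.

1. *The term $b(1+b)$ in Theorem 11.* For a single observation, $NP$ can equal $N$ and can be at most $-1$. As $n$ varies, the values of $NP$ are therefore dense in $[-1,N]$. Fix $t\in(-b/(1+b),0)$. Since $\delta\to0$, for large $N$ the samples with $NP$ close enough to $t$ lie in $H$. By (6), along those $N$ with $\delta\ne0$,
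$$
\liminf_{N\to\infty}\ \sup_n\,\sup_H\frac{|\hat\gamma-\hat\zeta|}{|\delta|}\ge\frac{|t|}{(1+t)^2}.
$$
The right-hand side tends to $b(1+b)$ as $t\downarrow-b/(1+b)$. This exceeds the constant $(1+b)^2\theta(b_1)$ of [4] whenever $b/(1+b)>\theta(b_1)$.

2. *The condition $\sup_Nd_N<\infty$.* Let $\beta\in I_h$. Insert $x\tanh x\ge x^2-x^4/3$ into (4), and use $\mathbb ER^4=O(N^2)$, which follows from Lemma 14 with $K=N-1$. This gives $N\rho\ge\beta(1+(N-2)\rho)-O(1/N)$. With Lemma 13, we obtain $N\rho=\theta(\beta)+O(1/N)$, and hence
$$
\mathbb E\Sigma^2-\tau_h'=\sqrt K\,(d_N-D_{\rm high})+O(1).
$$
Suppose $\sup_Nd_N=\infty$, as happens for $\beta=b_1>0$ and $K=\lceil N/2+N^{3/4}\rceil$ with $N$ large. Since $\mathbb E\Sigma^2=O(K)$, for every choice of constants there are infinitely many $N$ with $\tau'_h<\mathbb E\Sigma^2<\tau'_l$. For these $N$, the estimator $\hat\zeta$ is undefined with probability tending to one as $n\to\infty$. In this case no constant $D_{\rm high}$ of the kind presupposed in [4] exists, and the conclusion of [4, Theorem 19] fails.

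## Appendix

**Lemma 17.** *The function $g$ is a smooth increasing bijection from $(0,1)$ to $(1,\infty)$ and satisfies (2). Its inverse is $\beta\mapsto m(\beta)^2$. In particular, $m$ is smooth and increasing on $(1,\infty)$, and*
$$
g'\big(m(\beta)^2\big)=\frac1{2m(\beta)m'(\beta)}.
$$

*Proof.* The coefficients of $g'(q)=\sum_{j\ge1}\frac j{2j+1}q^{j-1}$ lie in $[\frac13,\frac12]$, which gives (2). Also $g(0+)=1$ and $g(1-)=\infty$. For $0<y<1$, the equation $\tanh(\beta y)=y$ is equivalent to $g(y^2)=\beta$. The remaining claims follow by inverting $g$. ∎

Besides the classical central limit theorem, we have used the following standard results. None of them concerns the Curie-Weiss model.

**Theorem 18** (Hoeffding's inequality [11]). *If $\xi_1,\dots,\xi_k$ are independent and uniform on $\{-1,1\}$, then for all $x>0$ the event $|\xi_1+\dots+\xi_k|\ge x\sqrt k$ has probability at most $2e^{-x^2/2}$.*

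**Theorem 19** (Convergence of expectations [18, Section 2.5]). *If $Z_k\to Z$ in distribution and $\sup_k\mathbb E|Z_k|^p<\infty$ for some $p>1$, then $\mathbb EZ_k\to\mathbb EZ$.*

**Theorem 20** (Delta method for sample means [18, Theorem 3.1]). *Let $W_n$ be the average of $n$ i.i.d. variables with mean $\mu$ and finite variance $v$. Let $f$ be real-valued on a neighbourhood of $\mu$ and differentiable at $\mu$. Then $W_n$ lies in that neighbourhood with probability tending to one, $f(W_n)\to f(\mu)$ in probability, and $\sqrt n\,\big(f(W_n)-f(\mu)\big)\to\mathcal N\big(0,f'(\mu)^2v\big)$ in distribution.*

## References

[1] M. Ballesteros, G. Franco Cordova, F. Guillen, and G. Toth. Reconstructing the probability measure of a multi-group Curie-Weiss model with interacting groups. arXiv:2607.21662, 2026.

[2] M. Ballesteros, R. H. Mena, A. Siri-Jégousse, and G. Toth. Reconstruction of the probability measure and the coupling parameters in a Curie-Weiss model. arXiv:2505.21778, 2025.

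[3] M. Ballesteros, I. Naumkin, and G. Toth. Approximation techniques for the reconstruction of the probability measure and the coupling parameters in a Curie-Weiss model for large populations. arXiv:2507.17073, 2025.

[4] M. Ballesteros, I. Naumkin, and G. Toth. Reconstructing the probability measure of a Curie-Weiss model observing the realisations of a subset of spins. arXiv:2508.03452, 2025.

[5] D. Banerjee. Fluctuation of the free energy of Sherrington-Kirkpatrick model with Curie-Weiss interaction: the paramagnetic regime. arXiv:1905.01554, 2019.

[6] W. A. Brock and S. N. Durlauf. Discrete choice with social interactions. *Rev. Econ. Stud.*, 68(2):235–260, 2001.

[7] H. B. Callen. A note on Green functions and the Ising model. *Phys. Lett.*, 4:161, 1963.

[8] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Relat. Fields*, 138:305–321, 2007.

[9] R. S. Ellis. *Entropy, Large Deviations, and Statistical Mechanics*. Springer, 1985.

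[10] R. S. Ellis and C. M. Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrsch. Verw. Gebiete*, 44:117–139, 1978.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[12] J. Jalowy, Z. Kabluchko, M. Löwe, and A. Marynych. When does the chaos in the Curie-Weiss model stop to propagate? arXiv:2307.05335, 2023.

[13] J. Jalowy, M. Löwe, and S. Terveer. The speed of convergence for propagation of chaos in the mean-field Ising model. arXiv:2611.17911, 2026.

[14] W. Kirsch and G. Toth. Two groups in a Curie-Weiss model. arXiv:1712.08477, 2017.

[15] A. Martin-Löf. A Laplace approximation for sums of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 59:101–115, 1982.

[16] P.-L. Méliot and A. Nikeghbali. Mod-Gaussian convergence and its applications for models of statistical mechanics. arXiv:1409.2849, 2014.

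[17] C. J. Thompson. Upper bounds for Ising model correlation functions. *Commun. Math. Phys.*, 24:61–66, 1971.

[18] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
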